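# Privacy Acts as Heterogeneity: The Minimax Convergence Rate of Strongly Convex Federated Learning Under Zero-Concentrated Differential Privacy in High Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen et al. bound the error of private federated learning on smooth, strongly convex objectives by a term of order $1/T$, after $T$ rounds with $r$ of $n$ clients sampled uniformly. We replace this bound by a rate that is optimal in high dimension. For equally weighted clients with equally many records, record losses that are smooth and strongly convex with bounded gradient sensitivity, and an untrusted server, we attain excess loss $O(\mathcal P_T+(\Gamma_s+\mathcal P_T)\Psi(T))$. Here $\mathcal P_T$ is the privacy error floor, $\Gamma_s$ is the non-iid degree, and $\Psi$ is an explicit accelerated convergence factor. We prove a matching lower bound, up to absolute constants including those in the exponents of $\Psi$, for all protocols with zero-concentrated differential privacy. It requires polynomially large dimension, at least two clients, condition number $\kappa\ge2$, and that $\Gamma_s$ and $\mathcal P_T$ be small relative to the gradient bound. The lower bound covers $\Gamma_s=0$, where every client knows the solution and one non-private message would suffice. Even there, reaching the floor privately takes $\Theta(\sqrt\kappa+(n+\sqrt{n\kappa})/r)$ rounds. We also give a convergence bound for arbitrary client weights.**

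***Index Terms*—Federated learning, non-iid data, differential privacy, minimax rate, round complexity.**

## I. Introduction

Federated learning (FL) trains one model on data held by many clients [2]. Three things slow it down: the local objectives disagree, only some clients take part in a round, and messages must be randomized to protect individual records.

Chen et al. [1] analyze the three together. Consider $L$-smooth, $\lambda$-strongly convex objectives with equal weights, and let $\kappa=L/\lambda$. Their Theorem 1 bounds the excess loss of their algorithm DPNFL by a constant times

$$\frac{\kappa}{T+\kappa}\Big[\frac{\tau G^2}{\lambda}+\frac nr\Big(\kappa\Gamma_s+\frac{\phi^2+d\sigma^2}{\lambda}\Big)+L\|w_0-w^*\|^2\Big].\tag{1}$$

Here $\tau$ counts local steps, $\phi^2$ is the mini-batch variance and $\sigma$ is the noise scale. Table I lists the other symbols. At a fixed privacy budget, $\sigma^2$ grows with $T$, so (1) levels off.

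Acceleration and control variates improve parts of this bound, and the optimal error with unlimited rounds is known up to logarithms [4], [5], [6]. These results do not give the best error after $T$ rounds as a function of $\Gamma_s$. The gap is clearest at $\Gamma_s=0$. All local minimizers then coincide, so one vector from one client solves the non-private problem. No non-private round lower bound can apply, and one might expect very few private rounds to suffice.

We show that this expectation fails: the privacy floor enters the rate in the same way as the non-iid degree. Define

$$\mathcal P_T=\frac{dG^2}{\lambda\rho m^2n_T},\qquad \Psi_c(T)=\frac{\kappa}{T^2}e^{-cT/\sqrt\kappa}+\frac{\kappa\bar p}{qT(1+qT)}\exp\Big(-\frac{cqT}{1+\sqrt{\kappa\bar p}}\Big).$$

Our contributions are as follows.

1) For arbitrary weights and unbiased noisy gradients, we replace the $1/T$ decay of the heterogeneity and initialization terms by $\Psi_c(T)$ (Theorem 1). With equal weights, $T\ge\kappa$ and the noisy gradients of DPNFL, the noise term improves by a factor of order $\kappa\tau n$.

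2) For equal weights and sizes, and smooth, strongly convex record losses with bounded gradient sensitivity, we give a private algorithm whose error is of order
$$\mathcal P_T+(\Gamma_s+\mathcal P_T)\Psi_c(T)\tag{2}$$
for every $T$ and $d$ (Theorems 2 and 4). It has no logarithmic factor and does not depend on an initial point.

3) We prove that (2) is optimal among all protocols with zero-concentrated privacy, up to absolute constants including $c$, in the high-dimensional regime (9) (Theorem 3). Messages and local computation are unrestricted. The main new part is the term $\mathcal P_T\Psi$, which we prove on instances with $\Gamma_s=0$.

Sections II and III give related work and preliminaries. Section IV presents the algorithms, Section V the lower bound and Section VI the privacy analysis. Section VII concludes. We treat only the strongly convex case and report no experiments.

**TABLE I. Main notation**

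| Symbol | Meaning |
|---|---|
| $n,\ r,\ q=r/n$ | clients, sampled clients, sampling ratio |
| $T,\ n_T=\min\{n,rT\}$ | rounds, bound on the number of clients seen |
| $p_i,\ \bar p=\max_ip_i$ | client weights |
| $d,\ m$ | model dimension, records per client |
| $2G$ | sensitivity of one record's gradient |
| $\Gamma_s,\ \rho$ | non-iid degree, privacy budget |
| $c,\ C,\ \lesssim,\ \asymp$ | positive absolute constants, relations up to such constants |

## II. Related Work

*Private Federated Learning on Non-iid Data:* The measure $\Gamma_s$ comes from Li et al. [3]. Noble et al. [6] combine privacy with control variates, without acceleration. Lowy and Razaviyayn [4] obtain nearly optimal errors under full participation with accelerated noisy gradients. Under partial participation their strongly convex bounds scale with $1/r$ rather than $1/n$. Gao et al. [5] attain the optimal population risk for heterogeneous convex losses. Auddy et al. [7] study warm starts and two-round estimators for iid clients under squared parameter error. The privacy lower bounds in this line of work do not depend on the number of rounds.

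*Acceleration With Client Sampling:* Our algorithms combine known ingredients. These are restarted accelerated stochastic gradients [8], [9], the anchor point of Katyusha and its loopless form [10], [11], a table of past gradients [12], and averaging of perturbed local minimizers [7], [13], [14]. Noise-tolerant accelerated variance reduction appears in [15], [16]. What we add is a combination whose dependence on $\Gamma_s$ and on the noise is sharp at every horizon.

*Lower Bounds on Rounds:* Arjevani and Shamir [17] prove a $\sqrt\kappa\log(1/\varepsilon)$ bound under a structural assumption on the algorithm, and an unrestricted bound for one round. Woodworth and Srebro [18] obtain the $\sqrt{n\kappa}$ term in an oracle model. Patel et al. [19] give lower bounds with a shared minimizer for merely convex objectives, where a client cannot identify that minimizer alone. Interaction in locally private convex learning is studied for restricted algorithms in [20] and for one round in [21].

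Our proof uses the alternating chain of [17] and round elimination as in pointer chasing [22], which [23] applied to local privacy. It also uses an energy increment argument of the kind in [24]. A link between optimization and eigenvalue problems underlies the query bounds of [25].

## III. Preliminaries

### A. Federated Learning

In round $t$, a uniform $r$-subset $\mathcal C_t\subseteq[n]$ is drawn independently of the past. The sequence of these sets is the *schedule*. Each sampled client sends a message whose law depends only on its own data and the earlier transcript. A client's private state can be absorbed into this law by conditioning. The server's broadcasts and its output $\hat w$ are functions of the transcript and the server's coins.

### B. Differential Privacy

*Definition 1 ([26]):* A mechanism is $\rho$-zero-concentrated differentially private ($\rho$-zCDP) if replacing one record changes its output law by at most $\rho\alpha$ in Rényi divergence of every order $\alpha>1$. This is $(\rho,\infty)$-tCDP in the terminology of [1].

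*Lemma 1 ([26]):*

a) Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $S$ is $S^2/(2\sigma^2)$-zCDP.

b) The parameters add under adaptive composition.

c) Under $\rho$-zCDP, inputs that differ in $k$ records give outputs with KL divergence at most $k^2\rho$.

### C. Threat Model

As in [1], the server is honest but curious and all messages may be observed. We call a protocol *$\rho$-private* if, for every fixed schedule and every value of the server's coins, the whole transcript is $\rho$-zCDP with respect to replacing one record of one client.

## IV. Accelerated Private Federated Learning on Non-iid Data

### A. Problem Formulation

We minimize $f=\sum_ip_if_i$ over $\mathbb R^d$, where $p_i\ge0$, $\sum_ip_i=1$, and $f_i$ averages a loss $l(\cdot,\zeta)$ over the records of client $i$. Let $w^*,w_i^*$ be the minimizers and $f^*,f_i^*$ the minimum values. Put

$$\Delta(w)=f(w)-f^*,\qquad \Gamma_s=f^*-\sum_ip_if_i^*,\qquad \chi=\bar p/q.$$

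### B. Proposed Algorithms

*One Round:* The server holds points $y,u,z$ and a table $h=(h_i)_{i\in[n]}$ of vectors. Given weights $A,b\ge0$ and $a>0$, it sets $W=A+b+a$ and broadcasts $x=(Ay+bu+az)/W$. Each sampled client replies with a noisy gradient $\tilde g_i$ at $x$. The server computes

$$g=\sum_ip_ih_i+\frac1q\sum_{i\in\mathcal C_t}p_i(\tilde g_i-h_i),\qquad y^+=x-\frac{a^2}{W}g,\qquad z^+=z-ag.$$

*Plain Stage:* $\mathrm{Plain}(S,z)$ sets $y=u=z$, $h=0$ and

$$\eta=\min\Big\{\frac1{2L},\frac1{4L\chi S},\frac8{\lambda S^2}\Big\}.$$

It runs rounds $t=0,\dots,S-1$ with $A=\eta t(t+1)/2$, $b=0$ and $a=\eta(t+1)$. It returns $y$.

*Anchored Stage:* $\mathrm{Anch}(S,z,u,h)$ sets $y=u$ and

$$\eta_0=\min\Big\{\frac1{16L},\frac q{1536L\chi}\Big\},\qquad \eta=\min\Big\{\eta_0,\frac8{\lambda S^2}\Big\},\qquad Y_t=\eta\Big(t+\frac{16}q\Big)^2.$$

Round $t=0,\dots,S-1$ uses

$$A=Y_t-\tfrac q4Y_{t+1},\qquad b=Y_t-(1-\tfrac q4)Y_{t+1},\qquad a=2(Y_{t+1}-Y_t).$$

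In the same round, each sampled client also replies at $u$. This reply overwrites $h_i$ after $g$ has been computed. Then, with probability $q/4$, the anchor $u$ is replaced by the value that $y$ had before the round. The stage returns $(u,h)$.

*Restarts:* Let $\mathrm{Len}(S_0,N)$ be the list of lengths $S_0+\lfloor2^{-i-2}N\rfloor$ for $i=I-1,\dots,0$, where $I=\lfloor N/(2S_0)\rfloor$. The list is nondecreasing, has sum at most $N$, and may be empty. Put

$$S_1=\lceil4\sqrt\kappa+32\kappa\chi\rceil,\qquad S_2=\big\lceil64/q+\sqrt{8/(\lambda\eta_0)}\big\rceil.$$

**Algorithm 1** (input $w_0,T$). Let $T'=\lfloor T/3\rfloor$, and return $w_0$ if $T'=0$.

1. If $T'<4S_1$, let $w_1=\mathrm{Plain}(T',w_0)$. Otherwise run $\mathrm{Plain}(\lfloor T'/2\rfloor,w_0)$, then plain stages of lengths $\mathrm{Len}(S_1,\lfloor T'/2\rfloor)$, each started at the preceding output. Call the result $w_1$.
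2. If $\kappa\bar p>1$ and $qT'\ge1$, let $w_2$ be the point returned by $\mathrm{Anch}(T',w_0,w_1,0)$. Otherwise let $w_2=w_1$.
3. Set $(u,h)=(w_2,0)$. For $S$ in $\mathrm{Len}(S_2,T')$, set $(u,h)\leftarrow\mathrm{Anch}(S,u,u,h)$. Return $u$.

**Algorithm 2** (input $\rho,T$).

1. During the first $\lceil T/2\rceil$ rounds, a client sampled for the first time sends $w_i^*+\mathcal N(0,\frac{4G^2}{\lambda^2m^2\rho}I)$. Let $w_0$ be the average of these messages.
2. Run Algorithm 1 from $w_0$ for $\lfloor T/2\rfloor$ rounds. In its $j$-th participation in this step, a client replies with exact local gradients plus independent $\mathcal N(0,\frac{4G^2}{m^2\rho_j}I)$ noise, where
$$\rho_j=\frac\rho2\cdot\frac{K_0}{(K_0+j-1)(K_0+j)},\qquad K_0=\lceil qT\rceil.$$

Neither algorithm needs to know $\Gamma_s$ or the future schedule.

### C. Convergence Analysis

*Assumption 1:* Each $f_i$ is $L$-smooth and $\lambda$-strongly convex.

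*Assumption 2:* Given the past and $\mathcal C_t$, the replies are unbiased and independent across clients. The mean squared error of a reply of client $i$ is bounded by a quantity that is determined before the round and has expectation at most $v_i$.

*Assumption 3:* We have $p_i=1/n$, and each client has $m$ records. Every $l(\cdot,\zeta)$ is $L$-smooth and $\lambda$-strongly convex, and $\|\nabla l(w,\zeta)-\nabla l(w,\zeta')\|\le2G$ for all $w,\zeta,\zeta'$.

The last condition is the sensitivity bound used in [1, Lemma 7]. It holds for a $G$-Lipschitz loss plus a fixed regularizer. We use it because a strongly convex function cannot have bounded gradients on all of $\mathbb R^d$.

Write $D_f(w,x)=f(w)-f(x)-\langle\nabla f(x),w-x\rangle$ and $\mathbf F(w)=(\nabla f_i(w))_i$. For a table $h$, let $|h|^2=q^{-1}\sum_ip_i^2\|h_i\|^2$. Let $\bar v=q^{-1}\sum_ip_i^2v_i$. Smooth convex functions satisfy $\|\nabla f_i(w)-\nabla f_i(x)\|^2\le2LD_{f_i}(w,x)$ and $\|\nabla f_i(w)\|^2\le2L(f_i(w)-f_i^*)$. Hence

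$$|\mathbf F(w)-\mathbf F(x)|^2\le2L\chi D_f(w,x),\qquad|\mathbf F(w)|^2\le2L\chi(\Delta(w)+\Gamma_s).\tag{3}$$

*Lemma 2:* Under Assumptions 1 and 2, a round with $La^2\le W$ satisfies

$$\begin{aligned}\mathbb E\big[W\Delta(y^+)+\tfrac12\|z^+-w^*\|^2\big]\le\mathbb E\big[&A\Delta(y)+b\Delta(u)+\tfrac12\|z-w^*\|^2+a^2|\mathbf F(x)-h|^2\\&-AD_f(y,x)-bD_f(u,x)-aD_f(w^*,x)\big]+a^2\bar v.\end{aligned}$$

*Proof:* Given the past, $g$ has mean $\nabla f(x)$. Let $\mathsf v$ be its conditional variance. Sampling without replacement has no more variance than sampling with replacement, so $\mathbb E\mathsf v\le\mathbb E|\mathbf F(x)-h|^2+\bar v$. Conditionally on the past, smoothness and expansion of the square give

$$W\,\mathbb E\Delta(y^+)\le W\Delta(x)-\tfrac{a^2}2\|\nabla f(x)\|^2+\tfrac{a^2}2\mathsf v,$$

$$\tfrac12\mathbb E\|z^+-w^*\|^2=\tfrac12\|z-w^*\|^2+a\langle\nabla f(x),w^*-z\rangle+\tfrac{a^2}2(\|\nabla f(x)\|^2+\mathsf v).$$

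Add these, and substitute $a(w^*-z)=A(y-x)+b(u-x)+a(w^*-x)$. The claim follows from $\Delta(x)+\langle\nabla f(x),w-x\rangle=\Delta(w)-D_f(w,x)$. ■

*Lemma 3:* Let Assumptions 1 and 2 hold, and index the state of a stage by its round.

a) A plain stage satisfies
$$\mathbb E\Delta(y_S)\le\frac{\mathbb E\|z_0-w^*\|^2}{\eta S^2}+\eta S(4L\chi\Gamma_s+\bar v).$$

b) With $H_t=|h_t-\mathbf F(u_t)|^2$ and $\gamma=64\eta/q$, an anchored stage satisfies
$$\mathbb E[\Delta(u_S)+\gamma H_S]\le\frac{512}{(qS)^2}\mathbb E[\Delta(u_0)+\gamma H_0]+\frac{\mathbb E\|z_0-w^*\|^2}{2\eta S^2}+144\eta S\bar v.$$

*Proof:* a) Here $a^2/W\le2\eta\le1/L$. By (3), $|\mathbf F(x)|^2\le4L\chi(D_f(w^*,x)+\Gamma_s)$. Since $4L\chi a\le1$, the coefficient of $D_f(w^*,x)$ in Lemma 2 is nonpositive. The weight $W$ of a round equals the weight $A$ of the next, so the inequalities telescope. Finally, $\sum a\ge\eta S^2/2$ and $\sum a^2\le\eta S\sum a$.

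b) Write $Y=Y_{t+1}$, $D_y=D_f(y_t,x_t)$ and $D_u=D_f(u_t,x_t)$. The definitions give

$$Y_t\ge(1-\tfrac q8)Y,\qquad W=Y,\qquad A\ge\tfrac Y2,\qquad b\ge\tfrac{qY}8,\qquad a^2\le16\eta Y.$$

Thus Lemma 2 applies, and (3) gives $|\mathbf F(x_t)-h_t|^2\le2H_t+4L\chi D_u$.

Each table entry is refreshed with probability $q$, so $\mathbb E|h_{t+1}-\mathbf F(u_t)|^2\le(1-q)\mathbb EH_t+q\bar v$. Also $|\mathbf F(u_t)-\mathbf F(y_t)|^2\le4L\chi(D_u+D_y)$. Accounting for the move of the anchor,

$$\mathbb EH_{t+1}\le(1-\tfrac{3q}4)\mathbb EH_t+2q\bar v+2qL\chi\,\mathbb E(D_u+D_y),$$

$$\mathbb E\Delta(u_{t+1})=\tfrac q4\mathbb E\Delta(y_t)+(1-\tfrac q4)\mathbb E\Delta(u_t).$$

Add $\gamma Y$ times the first line and $Y$ times the second to Lemma 2. On the right side:

- The coefficients of $\Delta(y_t)$ and $\Delta(u_t)$ both equal $Y_t$.
- The coefficient of $H_t$ is at most $\gamma Y(1-q/4)\le\gamma Y_t$.
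- The coefficients of $D_u$ and $D_y$ are at most $(192\eta L\chi-q/8)Y\le0$.
- The coefficient of $\bar v$ is at most $144\eta Y$.

Hence the expectation of $Y_t(\Delta(y_t)+\Delta(u_t)+\gamma H_t)+\frac12\|z_t-w^*\|^2$ grows by at most $144\eta Y_S\bar v$ per round. Sum over rounds and divide by $Y_S\ge\eta S^2$, using $Y_0=256\eta/q^2$ and $y_0=u_0$. ■

**Theorem 1 (Arbitrary Weights):** Under Assumptions 1 and 2, for every $T\ge1$, Algorithm 1 satisfies

$$\mathbb E\Delta(\hat w)\le C\big(\Gamma_s+\lambda\|w_0-w^*\|^2\big)\Psi_c(T)+C\,\frac{n}{r}\cdot\frac{\sum_ip_i^2v_i}{\lambda T}.$$

*Proof:* Let $\Lambda=\Gamma_s+\lambda\|w_0-w^*\|^2$ and $\mathcal Z=\bar v/(\lambda T)$. For $T\le2$, use $\Delta(w_0)\le\kappa\Lambda/2$. Otherwise $T'\asymp T$.

Put $\psi(x)=x^{-2}e^{-cx}$. After decreasing the constant in $\psi$, we have $(1+x^{-2})e^{-cx}\lesssim\psi(x)$. Next, suppose that a stage of any length $S\ge S_0$ maps a potential $\Phi$ to at most $\Phi/4+B/S$. Then the lengths $\mathrm{Len}(S_0,N)$ map it to at most

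$$4^{-I}\Phi+\sum_{i\ge0}4^{-i}2^{i+2}B/N=4^{-I}\Phi+8B/N.\tag{4}$$

*Step 1.* By Lemma 3a, a plain stage from $w_0$ has error $\lesssim\Lambda(1+\kappa/S^2+\kappa\chi/S)+\bar v/(\lambda S)$. For $S\ge S_1$ we have $\eta=8/(\lambda S^2)$. Strong convexity then gives the hypothesis of (4) with $\Phi=\mathbb E\Delta$ and $B=8(4L\chi\Gamma_s+\bar v)/\lambda$. In both branches of Step 1,

$$\mathbb E\Delta(w_1)\lesssim\Lambda\big[(1+\kappa/T^2)e^{-cT/S_1}+\kappa\chi/T\big]+\mathcal Z.$$

The first summand in the bracket is $\lesssim\psi(T/\sqrt\kappa)$ if $T\le\sqrt\kappa$ or $\kappa\chi\le\sqrt\kappa$. Otherwise it is $\lesssim\kappa\chi/T$. Therefore

$$\mathbb E\Delta(w_1)\lesssim\Lambda\big[\psi(T/\sqrt\kappa)+\kappa\bar p/(qT)\big]+\mathcal Z.\tag{5}$$

If $qT'<1$, Steps 2 and 3 do nothing and (5) is the claim. Assume now that $qT'\ge1$. With $\tau_2=(1+\sqrt{\kappa\bar p})/q$, we have $S_2\asymp\max\{\sqrt\kappa,\tau_2\}$ and

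$$\Psi_c(T)\asymp\psi(T/\sqrt\kappa)+\min\{1,\kappa\bar p\}\,\psi(T/\tau_2).\tag{6}$$

*Step 2.* For a zero table, (3) gives $\gamma H_0\le(128\eta L\chi/q)(\Delta(u_0)+\Gamma_s)$. The factor $128\eta L\chi/q$ is at most $1$. It is also at most $\kappa\bar p$ when $S\ge64/q$. If $\kappa\bar p>1$, Lemma 3b and (5) therefore give

$$\mathbb E\Delta(w_2)\lesssim\frac{\mathbb E\Delta(w_1)+\Gamma_s}{(qT)^2}+\Lambda\Big(1+\frac{S_2^2}{T^2}\Big)+\mathcal Z\lesssim\Lambda\Big(1+\frac{S_2^2}{T^2}\Big)+\mathcal Z.\tag{7}$$

*Step 3.* For $S\ge S_2$ and $z_0=u_0$, Lemma 3b gives the hypothesis of (4) with $\Phi=\mathbb E[\Delta(u)+\gamma H]$ and $B=1152\bar v/\lambda$. The coefficient $\gamma$ does not increase between stages, so

$$\mathbb E\Delta(\hat w)\lesssim e^{-cT/S_2}\big(\mathbb E\Delta(w_2)+\min\{1,\kappa\bar p\}\Gamma_s\big)+\mathcal Z.\tag{8}$$

If $\kappa\bar p>1$, then (7) and (8) give $\Lambda\psi(T/S_2)+\mathcal Z$. Otherwise (5) and (8) give $\Lambda[\psi(T/\sqrt\kappa)+\kappa\bar p\,\psi(T/S_2)]+\mathcal Z$. By (6), both are $\lesssim\Lambda\Psi_c(T)+\mathcal Z$. ■

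**Theorem 2 (Fixed Privacy Budget):** Under Assumption 3, for every $T\ge1$, Algorithm 2 satisfies

$$\mathbb E\Delta(\hat w)\le C\big[\mathcal P_T+(\Gamma_s+\mathcal P_T)\Psi_c(T)\big].$$

*Proof:* Let $N\ge1$ be the number of clients seen in Step 1. Then $\mathbb EN=n(1-(1-q)^{\lceil T/2\rceil})\gtrsim n_T$. The indicators of being seen are pairwise negatively correlated, so $\operatorname{Var}N\le\mathbb EN$. Chebyshev's inequality gives $\mathbb E[1/N]\le6/\mathbb EN$.

Given $N$, the set of clients seen is uniform. Strong convexity gives $n^{-1}\sum_i\|w_i^*-w^*\|^2\le2\Gamma_s/\lambda$. By Jensen's inequality,

$$\lambda\,\mathbb E\|w_0-w^*\|^2\le2\Gamma_s+C\mathcal P_T.$$

For $T=1$, smoothness finishes the proof. For $T\ge2$, the number $j-1$ of a client's earlier participations in Step 2 is binomial with mean at most $K_0$. Hence $\mathbb E(K_0+j)^2\le10K_0^2$, and Assumption 2 holds with $v_i=80dG^2K_0/(m^2\rho)$. Apply Theorem 1 conditionally on $w_0$. Its noise term is $\lesssim\mathcal P_T$, because $K_0/(rT)\le2/n_T$. ■

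*Remark 1:* To compare with (1), let $\tau$ be even and let each reply average $\tau/2$ of the perturbed mini-batch gradients of DPNFL. A participation then uses at most $\tau$ such gradients, so the privacy accounting of [1] is unchanged. With equal weights, the noise term of Theorem 1 is $O((\phi^2+d\sigma^2)/(r\tau\lambda T))$. For $T\ge\kappa$ this is smaller than in (1) by a factor of order $\kappa\tau n$. The drift term $\tau G^2$ is absent.

## V. Lower Bound for All Private Protocols

### A. Main Result

Let $\Xi=\rho m^2n_T/d=G^2/(\lambda\mathcal P_T)$. We assume

$$n\ge2,\quad\kappa\ge2,\quad\Xi\ge\kappa^2,\quad0\le\Gamma\le\frac{G^2}{4L(n+\kappa)},\quad d\ge C(\rho n+T^{52}\Xi^5).\tag{9}$$

The last condition holds for all large $d$ when $m$ grows like $\sqrt d$, so that the privacy floor stays fixed. We have not optimized its exponents.

**Theorem 3:** Under (9), there is a loss satisfying Assumption 3 with the following property. For every $\rho$-private $T$-round protocol, there are data with $\Gamma_s\le\Gamma$ on which

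$$\mathbb E\Delta(\hat w)\ge c\big[\mathcal P_T+(\Gamma+\mathcal P_T)\Psi_C(T)\big].$$

The argument for $\Gamma=0$ has two parts. Privacy keeps $\hat w$ away from $w^*$. The clients know both points, so a small loss would mean that they have found a direction that is nearly flat for all of them. We show that finding such a direction takes many rounds.

Below, $P_V$ is the orthogonal projection onto $V$. Unmarked matrix norms are operator norms.

### B. Products of Random Rotations

*Lemma 4:* Fix the schedule and the server's coins of a $\rho$-private protocol. Let a random variable $X$ determine at most $k$ fixed record positions at each client, with all other records fixed. Then the transcript $\Pi$ satisfies $I(X;\Pi)\le n_Tk^2\rho$.

*Proof:* Take two values of $X$. By the chain rule, the KL divergence between their transcript laws is a sum over clients of the expected conditional divergences of that client's messages. The summand of client $i$ equals the divergence obtained by changing only the data of client $i$. It is at most $k^2\rho$ by Lemma 1c, and it is zero if $i$ is never sampled. Mutual information is at most the average divergence from any fixed law. ■

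*Lemma 5:* Let $Q$ be Haar distributed on $SO(D)$, $D\ge3$. Let $V,Y$ be random subspaces of dimensions at most $\ell,\ell'\ge1$. Then

$$\mathbb E\|P_YQP_V\|_F^2\le C\big(\ell\ell'+I(Q;V,Y)\big)/D.$$

*Proof:* For fixed subspaces, $F(Q)=\|P_YQP_V\|_F$ is $1$-Lipschitz in Frobenius norm, and $\mathbb EF^2\le\ell\ell'/D$. Every $1$-Lipschitz function on $SO(D)$ satisfies $\Pr[F\ge\mathbb EF+x]\le e^{-(D-2)x^2/24}$ [27, Theorem 5.17]. Hence $\log\mathbb Ee^{cDF^2}\le C\ell\ell'$. Apply the Donsker–Varadhan inequality to the joint law of $Q$ and $(V,Y)$ against the product of their marginals. ■

*Lemma 6:* Let $Q_1,\dots,Q_K$ be independent and Haar on $SO(D)$, $D\ge3$, and write $Q_{a:b}=Q_b\cdots Q_a$. Alice holds the odd-indexed matrices and Bob the even-indexed ones. They share independent public randomness and exchange $t$ messages, with speakers fixed in advance. Suppose the transcript, including the public randomness, has mutual information at most $\Upsilon D$ with the matrices, where $\Upsilon\ge1$. If $b-a\ge2t$, then all unit vectors $v,v'$ determined by the transcript satisfy

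$$\mathbb E|\langle v',Q_{a:b}v\rangle|\le C(t+1)\sqrt\Upsilon\,D^{-1/10}.$$

*Proof:* Let $\ell=\lfloor D^{1/5}\rfloor$, and let $\Pi_j$ be the transcript after $j$ messages. Its likelihood factors over the two inputs, so the inputs are independent given $\Pi_j$.

For even $b-a\ge0$, one party owns both $Q_a$ and $Q_b$. Call the other party the *guesser*. Define

$$\omega_j(a,b)=\sup\mathbb E\|P_{V'}Q_{a:b}P_V\|,$$

where $V,V'$ have dimension at most $\ell$ and are generated from $\Pi_j$, the guesser's input and fresh coins. We claim that for $b-a\ge2$,

$$\omega_j(a,b)\le\omega_j(a+1,b-1)+C\sqrt{\Upsilon/\ell}.\tag{10}$$

*Simulating the guesser.* Say Alice is the guesser. Let $Z$ consist of her input and her subspaces $V,V'$. Given $\Pi_j$, draw independent copies $Z_1,\dots,Z_\ell$ of $Z$, independently of Bob's input $X$. Each $(\Pi_j,X,Z_i)$ has the law of $(\Pi_j,X,Z)$.

Let $O_i$ be the product $Q_{a+1:b-1}$ formed from $X$ and $Z_i$. Define the increasing subspaces

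$$\mathcal V_i=\sum_{h\le i}V_h,\quad\mathcal V_i'=\sum_{h\le i}V'_h,\quad\mathcal Y_i=\sum_{h\le i}O_h^\top Q_b^\top\mathcal V_i',\quad\mathcal Y_i'=\sum_{h\le i}O_hQ_a\mathcal V_i.$$

Put $M_i=P_{\mathcal Y_i}Q_aP_{\mathcal V_i}$ and $M_i'=P_{\mathcal V_i'}Q_bP_{\mathcal Y_i'}$, with $M_0=M_0'=0$.

*Bounding the energy.* The spaces $\mathcal V_\ell,\mathcal Y_\ell$ have dimensions at most $\ell^2,\ell^3$. They are functions of the copies and of Bob's matrices other than $Q_a$. Those matrices are independent of $Q_a$, so

$$I(Q_a;\mathcal V_\ell,\mathcal Y_\ell)\le I(X;Z_1,\dots,Z_\ell)\le I(X;\Pi_j)\le\Upsilon D.$$

Since $\ell^5\le D$, Lemma 5 gives $\mathbb E\|M_\ell\|_F^2\le C\Upsilon$. The same argument with $Q_b$ bounds $M'_\ell$.

The subspaces are nested, so $\sum_i\|M_i-M_{i-1}\|_F^2=\|M_\ell\|_F^2$, and likewise for $M'$. Hence some deterministic index $i$ satisfies

$$\mathbb E\|M_i-M_{i-1}\|_F^2+\mathbb E\|M'_i-M'_{i-1}\|_F^2\le C\Upsilon/\ell.$$

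*Removing the end factors.* Let $W\subseteq\mathcal V_{i-1}$ be spanned by the top $\ell$ right singular vectors of $M_{i-1}$. Let $W'\subseteq\mathcal V'_{i-1}$ be spanned by the top $\ell$ left singular vectors of $M'_{i-1}$. In both cases we omit vectors with singular value zero. The remaining singular values are at most the Frobenius norm divided by $\sqrt\ell$. Therefore

$$\mathbb E\|M_i(I-P_W)\|+\mathbb E\|(I-P_{W'})M_i'\|\le C\sqrt{\Upsilon/\ell}.$$

Let $N=P_{\mathcal V_i'}Q_bO_iQ_aP_{\mathcal V_i}$. By construction, $N=P_{\mathcal V_i'}Q_bO_iM_i=M_i'O_iQ_aP_{\mathcal V_i}$. Thus

$$\|P_{V_i'}Q_bO_iQ_aP_{V_i}\|\le\|N\|\le\|P_{W'}NP_W\|+\|M_i(I-P_W)\|+\|(I-P_{W'})M_i'\|.$$

The first term on the right equals $\|P_{Q_b^\top W'}O_iP_{Q_aW}\|$. Bob can generate $Q_aW$ and $Q_b^\top W'$ from $(\Pi_j,X)$ by sampling $Z_1,\dots,Z_{i-1}$. The copy $Z_i$ is not used in this, and it plays the role of Alice's true input. So the first term has expectation at most $\omega_j(a+1,b-1)$, which proves (10).

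*Removing messages.* If message $j$ is sent by the guesser of an interval, the guesser can generate it from $\Pi_{j-1}$. Then $\omega_j\le\omega_{j-1}$ on that interval. The intervals $(a,b)$ and $(a+1,b-1)$ have different guessers. Applying (10) before or after this observation gives

$$\omega_j(a,b)\le\omega_{j-1}(a+1,b-1)+C\sqrt{\Upsilon/\ell}.$$

With no messages, the product is Haar given the guesser's input, so $\omega_0\le\ell/\sqrt D$. Iterating $t$ times proves the lemma for even $b-a$. For odd $b-a$, the owner of $Q_a$ is the guesser of $(a+1,b)$ and can use the vectors $Q_av,v'$. ■

### C. Hard Instances

A record is $\zeta=(\beta,M,y,g)$, where $0\le\beta\le L/2$, $M\in\mathbb R^{d\times d}$ has $\|M\|\le1$, $y\in\mathbb R^d$, and $\|g\|\le G/2$. Its loss is

$$l(w,\zeta)=\tfrac\lambda2\|w\|^2-\langle g,w\rangle+\beta\operatorname{hub}(\|Mw-y\|).$$

Here $\operatorname{hub}(x)=x^2/2$ for $x\le G/L$, continued linearly with slope $G/L$. The last two terms together are convex, $G$-Lipschitz and $L/2$-smooth. Since $\kappa\ge2$, Assumption 3 holds.

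Fix a set $\mathcal A$ of $\theta n$ clients with $0<\theta\le1/2$, and an integer $0\le J\le2T$. Clients in $\mathcal A$ use a common triple $(\beta_1,M_1,y_1)$ with $\beta_1=L/2$. The others use $(\beta_2,M_2,y_2)$ with $\beta_2=\theta L/(2(1-\theta))$. Each of the two Huber terms then has weight $\theta L/2$ in $f$.

Call a schedule *good* if at most $J$ rounds contain a client of $\mathcal A$. Let Alice simulate $\mathcal A$ and let Bob simulate the rest. On a good schedule, merging consecutive messages gives a two-party protocol with $t=2J+1$ messages. In the next two proofs we fix the schedule and the server's coins.

*Lemma 7 (Common Minimizer):* Under (9), there is a distribution on data with $\Gamma_s=0$ on which every $\rho$-private $T$-round protocol has expected error at least $c\mathcal P_T$ on every schedule. On every good schedule, the expected error is also at least $c\theta\kappa\mathcal P_T/(J+1)^2$.

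*Proof:* *Two projections.* Let $K=16J+10$. On $\mathbb R^K$, let $A_1$ and $A_2$ be the orthogonal projections with quadratic forms $\frac12\sum_k(x_{k+1}-x_k)^2$, summed over odd and over even $k<K$, respectively. Their sum is half the Laplacian of a path. Its eigenvalues are $1-\cos(\pi j/K)$ for $0\le j<K$.

For any two projections, $(A_1+A_2-I)^2$ commutes with both; this is the standard decomposition behind [28]. Let $F_j$, $0\le j\le K/2$, be its eigenspace for $\cos^2(\pi j/K)$. Each $F_j$ is invariant under both projections and has dimension at most two. The space $F_0$ is spanned by the constant vector, and

$$A_1+A_2\succeq(2j^2/K^2)I\quad\text{on }F_j.\tag{11}$$

We repeat these spaces with unequal multiplicities, so that the common kernel fills at least half of $\mathbb R^d$. Put $d_j=\lfloor d/(8j^2)\rfloor$ for $j\ge1$, and $d_0=d-\sum_{j\ge1}d_j\dim F_j\ge d/2$. Identify $\mathbb R^d$ with $\bigoplus_jF_j\otimes\mathbb R^{d_j}$. For $s=1,2$, let

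$$\bar A_s=\bigoplus_jA_s|_{F_j}\otimes I_{d_j},\qquad H_s=U\bar A_sU^\top,$$

where $U$ is Haar on $O(d)$.

*The data.* For a small absolute constant $c_0\le1$, let

$$m_0=\lfloor c_0\sqrt{d/(\rho n_T)}\rfloor,\qquad R=Gm_0/(2\lambda m).$$

By (9), $1\le m_0\le m/\kappa$. Hence $R\le G/L$ and $\lambda R^2\asymp\mathcal P_T$.

Draw $w^*$ uniformly from the sphere of radius $R$, independently of $U$. Set $M_s=H_s$ and $y_s=H_sw^*$. At every client, the first $m_0$ records have $g=\lambda mw^*/m_0$ and the others have $g=0$. Up to a constant, each local objective is

$$\tfrac\lambda2\|w-w^*\|^2+\beta_s\operatorname{hub}(\|H_s(w-w^*)\|).$$

Thus $\Gamma_s=0$. Let $e$ be the projection of $\hat w-w^*$ onto the ball of radius $R$. By convexity,

$$\Delta(\hat w)\ge\tfrac\lambda2\|e\|^2+\tfrac{\theta L}4e^\top(H_1+H_2)e.\tag{12}$$

*The error is long.* Let $\mathcal K$ be the common kernel of $H_1$ and $H_2$, which has dimension $d_0$. Condition on $U$ and $P_{\mathcal K^\perp}w^*$. Then $P_{\mathcal K}w^*=R'u$, where $R'\le R$ is fixed and $u$ is uniform on the unit sphere of $\mathcal K$.

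Only $m_0$ records per client depend on $u$. By Lemma 4, $I(u;\Pi)\le c_0^2d$. Let $\hat u\in\mathcal K$ be the direction of $P_{\mathcal K}\hat w$, chosen arbitrarily if that vector is zero. Write $u$ as a Haar rotation of a fixed vector. Lemma 5 with one-dimensional subspaces gives

$$\mathbb E\langle\hat u,u\rangle^2\le C(1+c_0^2d)/d_0\le1/2.$$

Moreover $\|e\|^2\ge R'^2(1-\langle\hat u,u\rangle^2)$ and $\mathbb ER'^2=R^2d_0/d$. Therefore

$$\mathbb E\|e\|^2\ge R^2/4.\tag{13}$$

With (12), this proves the first assertion.

*A hidden chain.* Put $D=\lfloor d/(2K^2)\rfloor$, which is at most every $d_j$. The subspace $E=\bigoplus_jF_j\otimes\mathbb R^D=(\mathbb R^D)^K$ is invariant under $\bar A_1$ and $\bar A_2$.

Let $\nu_j$ be the expected squared norm of the component of $U^\top e$ in $F_j\otimes\mathbb R^{d_j}$. Multiplying $U$ on the right by rotations of the factors $\mathbb R^{d_j}$ changes neither its law nor the data. So the law of $U^\top e$ is invariant under these rotations, and

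$$\mathbb E\|P_{F_j\otimes\mathbb R^D}U^\top e\|^2=D\nu_j/d_j.\tag{14}$$

We may generate $U$ as follows. Take a Haar matrix $U_0\in O(d)$ and independent Haar matrices $Q_1,\dots,Q_{K-1}\in SO(D)$. Put $\Theta_1=I$ and $\Theta_{k+1}=Q_k\Theta_k$. Let $\Theta$ act as $\operatorname{diag}(\Theta_1,\dots,\Theta_K)$ on $E$ and as the identity on $E^\perp$. Then $U=U_0\Theta$ is Haar.

On $E$, the quadratic form of $\Theta\bar A_s\Theta^\top$ is $\frac12\sum_k\|x_{k+1}-Q_kx_k\|^2$, summed over $k$ of the parity of $s$. Treat $(U_0,w^*)$ as public randomness. Alice's data then depend only on the odd $Q_k$, and Bob's only on the even $Q_k$.

By Lemma 4, the transcript carries at most $n_Tm^2\rho=\Xi d$ nats about these matrices. On a good schedule, Lemma 6 applies with $\Upsilon=4K^2\Xi$ to every product of at least $4J+3$ consecutive matrices. Its bound is

$$\varepsilon\le CK^2\sqrt\Xi\,(K^2/d)^{1/10}\le1/(64K^3),$$

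where the last step uses (9).

*The error is not flat.* Let $(x_1,\dots,x_K)=P_EU_0^\top e$. These vectors are determined by the transcript and the public randomness, and $\sum_k\|x_k\|^2\le R^2$. The component of $U^\top e$ in $F_0\otimes\mathbb R^D$ has squared norm

$$\frac1K\Big\|\sum_k\Theta_k^\top x_k\Big\|^2=\frac1K\sum_{k,k'}\langle x_k,\Theta_k\Theta_{k'}^\top x_{k'}\rangle.$$

Pairs with $|k-k'|\le4J+2$ contribute at most $\frac{8J+5}K\sum_k\|x_k\|^2=\frac12\sum_k\|x_k\|^2$. For every other pair, Lemma 6 bounds the expected inner product by $\varepsilon R^2$. By (14),

$$\frac{D\nu_0}{d_0}\le\frac12\sum_{j\ge0}\frac{D\nu_j}{d_j}+K\varepsilon R^2.$$

Since $d_0/d_j\le16j^2$ and $d_0/D\le4K^2$, this gives $\nu_0\le16\sum_{j\ge1}j^2\nu_j+R^2/8$. By (13), $\sum_{j\ge0}\nu_j\ge R^2/4$. Hence $17\sum_{j\ge1}j^2\nu_j\ge R^2/8$.

Now (11) gives $\mathbb E\,e^\top(H_1+H_2)e\ge R^2/(68K^2)$, and (12) proves the second assertion. ■

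*Lemma 8 (Different Minimizers):* Under (9), there is a distribution on data with $\Gamma_s\le\Gamma$ on which every $\rho$-private $T$-round protocol has, on every good schedule, expected error at least

$$c\,\frac{\theta\kappa\Gamma}{(J+1)^2}\,e^{-32J/\sqrt{\theta\kappa}}.$$

*Proof:* Let $K=8J+1$ and $D=\lfloor d/K\rfloor$. Split the first $KD$ coordinates of $w$ into blocks $x_1,\dots,x_K$. Put $x_0=s_0v$ for a fixed unit vector $v$, and draw independent Haar matrices $Q_1,\dots,Q_K\in SO(D)$.

All records have $g=0$. Let $M_1w-y_1$ and $M_2w-y_2$ list the vectors $(x_k-Q_kx_{k-1})/\sqrt2$ for odd and for even $k$, padded with zeros. With $\operatorname{hub}(x)$ replaced by $x^2/2$, the objective becomes

$$\varphi(w)=\frac\lambda2\|w\|^2+\frac\mu2\sum_{k=1}^K\|x_k-Q_kx_{k-1}\|^2,\qquad\mu=\theta L/4.$$

Put $\xi=\lambda/\mu=4/(\theta\kappa)$, and define $\alpha>0$ by $2\cosh\alpha=2+\xi$. The stationarity equations give the minimizer $x_k^*=s_kQ_{1:k}v$, where

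$$s_k=s_K\frac{\cosh((K-k+\frac12)\alpha)}{\cosh(\alpha/2)}.$$

We have $s_k\le s_{k-1}\le e^\alpha s_k$, $\alpha\le\sqrt\xi$ and $e^\alpha\le2+\xi$. Summing the stationarity equations gives $\mu(s_0-s_1)=\lambda\sum_{k\ge1}s_k$. Hence

$$\varphi^*=\tfrac\mu2s_0(s_0-s_1)\le\lambda K(1+\xi)e^{2(K-1)\sqrt\xi}s_K^2.$$

Choose $s_0$ so that the right side equals $\Gamma$, and put

$$B=\frac{\mu(1+\xi)}{2K}s_K^2=\frac{\Gamma}{2\xi K^2}e^{-2(K-1)\sqrt\xi}.$$

Let $\hat v$ be the direction of $x_K$. Expanding $\varphi$ at its minimizer and applying Cauchy–Schwarz along the chain gives

$$\varphi(w)-\varphi^*\ge\tfrac12(\lambda+\mu/K)\|x_K-x_K^*\|^2\ge B\big(1-\langle\hat v,Q_{1:K}v\rangle^2\big).$$

We have $f\le\varphi$ everywhere. Wherever the two differ, $f\ge\theta G^2/(4L)\ge\Gamma+B$, by (9) and $B\le\theta\kappa\Gamma/8$. Thus $f^*=\varphi^*$, and the last expression in the display also bounds $\Delta(w)$ from below. Since every $f_i\ge0$, we have $\Gamma_s\le f^*\le\Gamma$.

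It remains to show $\mathbb E\langle\hat v,Q_{1:K}v\rangle^2\le1/2$ at the output. For $J\ge1$ we have $K\ge4J+3$, so this follows from Lemmas 4 and 6 and (9). For $J=0$, the output is independent of $Q_1$ and the expectation is $1/D$. The expected error is therefore at least $B/2$. ■

### D. Proof of Theorem 3

Let $\mathsf p$ be the probability that the schedule is good. The distributions in Lemmas 7 and 8 do not depend on the schedule. So the worst-case error is at least $c\mathcal P_T$. For every choice of $(\mathcal A,J)$, it is also at least $c(\Gamma+\mathcal P_T)$ times

$$\mathsf p\,\frac{\theta\kappa}{(J+1)^2}\,e^{-32J/\sqrt{\theta\kappa}}.\tag{15}$$

Taking $|\mathcal A|=\lfloor n/2\rfloor$ and $J=T$ gives the first term of $\Psi_C(T)$. If $q>1/2$, the second term is at most $4\kappa T^{-2}e^{-CT/(4\sqrt\kappa)}$, so the same choice covers it. For $q\le1/2$, there are three cases.

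- If $qT\le1/2$, take $|\mathcal A|=\lfloor1/(2qT)\rfloor$ and $J=0$. A union bound gives $\mathsf p\ge1/2$, and $\theta\ge1/(4rT)$. So (15) is at least $\kappa/(8rT)$.
- If $qT>1/2$ and $\kappa\ge n$, take $|\mathcal A|=1$ and $J=\lfloor2qT\rfloor$. Markov's inequality gives $\mathsf p\ge1/2$. So (15) is at least $c\kappa n^{-1}(qT)^{-2}e^{-64qT/\sqrt{\kappa/n}}$.
- If $qT>1/2$ and $\kappa<n$, take $|\mathcal A|=1$ and $J=0$. Then $\mathsf p=(1-q)^T\ge e^{-2qT}$. So (15) is at least $(\kappa/n)e^{-2qT}$.

In each case, for a large enough absolute $C$, the bound is at least a constant times the second term of $\Psi_C(T)$. ■

*Corollary 1:* Let Assumption 3 hold, and put

$$\mathcal P=\frac{dG^2}{\lambda\rho m^2n},\qquad T^*=\sqrt\kappa+\frac{n+\sqrt{n\kappa}}r.$$

Algorithm 2 reaches error $O(\mathcal P)$ in $O(T^*\log(2+\Gamma_s/\mathcal P))$ rounds. Conversely, assume (9) and take the loss of Theorem 3. If a $\rho$-private $T$-round protocol has error at most $C_0\mathcal P$ on all data with $\Gamma_s=0$, then $T\ge c'T^*$, where $c'>0$ depends only on $C_0$.

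*Proof:* The first claim follows by substitution in Theorem 2. For the second, Theorem 3 forces $\mathcal P_T=O(\mathcal P)$ and $\Psi_C(T)=O(1)$. The former gives $T=\Omega(n/r)$. The two terms of $\Psi_C$ then give $T=\Omega(\sqrt\kappa)$ and, when $\kappa\ge n$, $T=\Omega(\sqrt{n\kappa}/r)$. ■

*Remark 2:* Lemma 7 uses privacy at two group sizes. Groups of $m_0$ records hide the kernel component of $w^*$, and groups of $m$ records limit what is learned about the matrices. The second bound alone would not suffice, because a non-private client could use that much information to send $w^*$ accurately.

## VI. Privacy Analysis

**Theorem 4:** Under Assumption 3, Algorithm 2 is $\rho$-private on all data, whatever the value of $\Gamma_s$.

*Proof:* Replacing one record changes $\nabla f_i$ by at most $2G/m$ at every point. By strong convexity, it changes $w_i^*$ by at most $2G/(\lambda m)$.

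Fix the schedule and the server's coins, which fixes all noise variances. By Lemma 1a, the message in Step 1 costs $\rho/2$. Each of the at most two replies in the $j$-th participation of Step 2 costs $\rho_j/2$. Given the earlier transcript, the messages of other clients do not depend on the replaced record. By Lemma 1b, the total cost is at most

$$\frac\rho2+\frac\rho2\sum_{j\ge1}\Big(\frac{K_0}{K_0+j-1}-\frac{K_0}{K_0+j}\Big)=\rho.\qquad■$$

## VII. Conclusion

For equally weighted clients under Assumption 3, zCDP and (9), the minimax error after $T$ rounds is $\mathcal P_T+(\Gamma_s+\mathcal P_T)\Psi(T)$, up to absolute constants including those in the exponents. In this regime, reducing the non-iid degree below the privacy floor does not improve the worst-case rate.

The lower bound does not cover approximate privacy, general finite tCDP truncation, unequal weights or low dimension. Algorithm 2 uses exact local gradients and minimizers, and the server stores one vector per client. We do not claim that these costs are optimal.
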